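# Square-root single-level reformulations of nonlinear mixed-integer bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The known ways to turn a general mixed-integer bilevel program into a single-level program rely on enumeration in the worst case. They list either the $N_u$ values of the linking variables or the $N_l$ integer points of the lower level. Two constructions are given that need only the square root of these numbers, up to a factor polynomial in the input length. All variables are assumed bounded.

The first construction requires integer linking variables and continuous functions. It is exact and uses $O(\sqrt{N_u})$ copies of the lower-level functions and $O(\sqrt{N_u})$ precomputed real constants. For rational linear data and $n$ binary linking variables it yields an exact mixed-integer linear program whose encoding length is $2^{n/2}$ times a polynomial.

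The second construction allows continuous linking variables. It requires a rational polynomial lower level in which the number and the degree of the continuous variables are fixed. An exact quadratic reformulation with one strict inequality is then computed in time $\sqrt{N_l}$ times a polynomial.

Neither construction needs convexity or a constraint qualification. The exponent $1/2$ is shown to be optimal in two black-box models that capture the respective main steps. The results concern formulation size: the first construction takes $N_u$ lower-level solves to set up, and the second relies on exact real arithmetic.

**Keywords** Bilevel program · Nonconvex · Mixed-integer · MINLP · Single-level reformulation · Extended formulation

## 1 Introduction

In a bilevel program some of the variables must solve a second optimization problem, whose data depend on the remaining variables. The optimistic formulation is studied here:

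$$
\begin{aligned}
f^{u,*}=\inf_{\mathbf z^u\in Z^u,\ \mathbf z^l\in Z^l}\ & f^u(\mathbf z^u,\mathbf z^l)\\
\text{s.t. }\ & \mathbf g^u(\mathbf z^u,\mathbf z^l)\le \mathbf 0\\
& \mathbf z^l\in\arg\min_{\mathbf z^m\in Z^l}\left\{f^l(\mathbf z^u,\mathbf z^m):\ \mathbf g^l(\mathbf z^u,\mathbf z^m)\le\mathbf 0\right\}.
\end{aligned}\tag{1}
$$

Both $\mathbf z^u=(\mathbf x^u,\mathbf y^u)$ and $\mathbf z^l=(\mathbf x^l,\mathbf y^l)$ have a continuous part and an integer part. No function is assumed convex.

Many global methods reduce (1) to single-level mixed-integer nonlinear programs (MINLPs). Mitsos [21], extending [22], adds one parametric upper bound on the lower-level value function per iteration. A central concern of [21] is to avoid enumerating the upper-level integer variables. The convergence proof nevertheless falls back on enumeration, and in the worst case enumeration does occur (Example 6.1). This raises the question whether a single-level MINLP that replaces (1) must be as large as an enumeration.

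For a continuous linear lower level, polynomial size suffices [5]. With integer lower-level variables this is not expected, because the problem is $\Sigma_2^p$-hard [16,25]. The available general constructions follow two patterns.

- Some range over the lower-level integer points, through their convex hull [14] or through one cut or block of constraints per point [18,21,30].
- Others describe the value function as a function of the linking variables [27,31].

Representability without regard to size is studied in [2]. Let $N_u$ and $N_l$ count the values of the linking variables and the lower-level integer points. No worst-case bound of the form $N_u^c$ or $N_l^c$ with $c<1$ appears to be known, even for general linear data.

In this article both bounds are obtained with $c=1/2$. Theorem 1 gives $\sqrt{N_u}$ for integer linking variables and arbitrary continuous lower-level functions. Theorem 2 gives $\sqrt{N_l}$ for arbitrary bounded linking variables and a rational polynomial lower level whose continuous variables are fixed in number and degree. In particular, a pure binary program with rational polynomial data, $n$ linking variables and $m$ lower-level variables has an exact reformulation of size $2^{\min\{n,m\}/2}$ times a polynomial. Theorems 3 and 4 are matching lower bounds in black-box models.

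Theorem 1 starts from the parametric upper bounds of [21], but treats the lower-level points behind them as variables. Upper bounds on several optimal values must all be tight if they add up to the sum of these values. One stored number therefore certifies global optimality in many nonconvex programs at once. This is an optimization form of the census technique of complexity theory [15,19,26]. Storing one checksum per block is familiar from Yao [29].

Theorem 2 evaluates a polynomial extension of the optimality test at $O(\sqrt{N_l})$ points and imposes one divisibility constraint. The split of the variables into two halves is taken from the randomized proof systems of Aaronson and Wigderson [1] and Williams [28]. Their random choice is replaced by Chinese remaindering, which Davis, Putnam and Robinson [8] used to remove bounded universal quantifiers. The power of arithmetic on very long numbers is well known [7,24]. Continuous linking variables are handled through a rational description of a cell in a hyperplane arrangement, in the spirit of [9,10].

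Like results on extended formulations, these theorems bound the size of a model. No improvement in the bit complexity of solving (1) is claimed.

Section 2 gives definitions and assumptions. The two reformulations are derived in Sects. 3 and 4, and the lower bounds in Sect. 5. Section 6 contains examples and Sect. 7 conclusions.

## 2 Definitions and assumptions

**Definition 1** (*Value function and reaction sets*) The optimal value of the lower-level program is denoted by $f^{l,*}(\mathbf z^u)$. It equals $+\infty$ if this program is infeasible. For $\varepsilon\ge0$,

$$
\mathcal F_\varepsilon=\left\{(\mathbf z^u,\mathbf z^l)\in Z^u\times Z^l:\ \mathbf g^l(\mathbf z^u,\mathbf z^l)\le\mathbf 0,\ f^l(\mathbf z^u,\mathbf z^l)\le f^{l,*}(\mathbf z^u)+\varepsilon\right\}.
$$

**Definition 2** (*Enumeration counts*) The *linking variables* are the upper-level variables that occur in $f^l$ or $\mathbf g^l$. If they are all integer, $N_u$ is the cardinality of their host set. With $Z^l=X^l\times Y^l$, let $N_l=|Y^l|$.

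**Definition 3** (*Reformulation*) Consider a finite system of constraints in $(\mathbf z^u,\mathbf z^l)$ and in bounded auxiliary variables, which may be continuous or integer. It is an *$\varepsilon$-reformulation* if the projection of its solution set contains $\mathcal F_0$ and is contained in $\mathcal F_\varepsilon$. It is *exact* if $\varepsilon=0$. Its *size* is its total encoding length, including all coefficients and variable bounds.

Appending $f^u$ and $\mathbf g^u$ to an exact reformulation gives a single-level program with the same feasible points $(\mathbf z^u,\mathbf z^l)$ and the same objective as (1). The upper-level functions play no other role in the constructions.

The encoding length of the lower-level functions and the host sets is denoted by $L$. The notation $O^*(\cdot)$ hides a factor polynomial in $L$.

### 2.1 Assumptions

The first two assumptions are made throughout.

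**Assumption 1** (*Host sets*) The host sets are products of compact intervals with rational end points and of finite integer intervals.

**Assumption 2** (*Continuity*) All functions are continuous on the host sets. A positive integer $\Gamma$ that bounds $|f^l|$ and all components of $\mathbf g^l$ from above is known, and its length is counted in $L$.

The next assumption is the Slater-type condition of [21]. It is used only in Corollary 1. Write $\mathbf g^l=(\mathbf g^{l,1},\mathbf g^{l,2})$, where $\mathbf g^{l,2}$ does not depend on $\mathbf z^u$.

**Assumption 3** (*Slater points*) There is $\bar\varepsilon>0$ with the following property. Let $(\mathbf z^u,\mathbf z^l)\in Z^u\times Z^l$ satisfy $\mathbf g^u\le\mathbf 0$, $\mathbf g^l\le\mathbf 0$ and $f^u\le f^{u,*}+\bar\varepsilon$. Then for each $\varepsilon>0$ there is $\tilde{\mathbf z}$ with $(\mathbf z^u,\tilde{\mathbf z})\in\mathcal F_\varepsilon$ and $\mathbf g^{l,1}(\mathbf z^u,\tilde{\mathbf z})<\mathbf 0$.

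The last assumption is used only in Sect. 4. Polynomials are always listed monomial by monomial, with exponents in unary.

**Assumption 4** (*Polynomial lower level*) The functions $f^l$ and $\mathbf g^l$ are polynomials with rational coefficients. The dimension $d$ of $\mathbf x^l$ and a bound $D$ on the degree in $\mathbf x^l$ are fixed constants.

Assumption 4 does not restrict the number of constraints, the number of other variables, or the degree in the other variables.

## 3 Reformulation by block sums

Suppose that the linking variables are integer. Collect them in a vector $\mathbf p$ with host set $P$, and write the lower-level functions as functions of $(\mathbf p,\mathbf z^l)$. Mixed-radix numbering gives an affine bijection $\iota:P\to\{0,\dots,N_u-1\}$. Let

$$
\bar f(\mathbf p)=\min\{f^{l,*}(\mathbf p),\Gamma\},
$$

so that $\bar f=f^{l,*}$ wherever the lower-level program is feasible.

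Fix a block length $B\in\{1,\dots,N_u\}$ and let $A=\lceil N_u/B\rceil$. For $a=0,\dots,A-1$, block $a$ consists of the $B$ consecutive indices starting at $s_a=\min\{aB,N_u-B\}$. The blocks cover all indices. Given $\eta\ge0$, choose constants $S_a$ with

$$
0\le S_a-\sum_{j=0}^{B-1}\bar f\left(\iota^{-1}(s_a+j)\right)\le\eta. \tag{2}
$$

For $j=0,\dots,B-1$ introduce copies $\mathbf p^j\in P$ and $\mathbf z^j\in Z^l$. Introduce also continuous variables $t,t_j\in[-\Gamma,\Gamma]$ and binary variables $\alpha_a,\beta_j,\gamma_j$. Consider the system

$$
\begin{aligned}
&\textstyle\sum_a\alpha_a=1,\qquad \sum_j\beta_j=1,\\
&\textstyle\iota(\mathbf p^0)=\sum_a s_a\alpha_a,\qquad \iota(\mathbf p)=\iota(\mathbf p^0)+\sum_j j\beta_j,\\
&\iota(\mathbf p^j)=\iota(\mathbf p^0)+j,\qquad \mathbf g^l(\mathbf p^j,\mathbf z^j)\le\Gamma(1-\gamma_j)\mathbf 1 &&\forall j,\\
&t_j\ge f^l(\mathbf p^j,\mathbf z^j),\qquad t_j\ge\Gamma(1-2\gamma_j),\qquad t\le t_j+2\Gamma(1-\beta_j) &&\forall j,\\
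&\textstyle\sum_j t_j\le\sum_a S_a\alpha_a .
\end{aligned}\tag{3}
$$

The variables $\alpha_a$ select a block, and the $\beta_j$ give the position of $\mathbf p$ within it. The choice $\gamma_j=0$ switches off the constraints of copy $j$ at the price $t_j=\Gamma$.

**Lemma 1** (Block sums certify optimality) *Every solution of* (3) *satisfies $t\le\bar f(\mathbf p)+\eta$. For every $\mathbf p\in P$ there is a solution with $t=\bar f(\mathbf p)$.*

*Proof* Consider a solution with $\alpha_a=1$. The points $\mathbf p^j$ are the members of block $a$. If $\gamma_j=1$, then $\mathbf z^j$ is lower-level feasible for $\mathbf p^j$, so $t_j\ge\bar f(\mathbf p^j)$. If $\gamma_j=0$, then $t_j\ge\Gamma\ge\bar f(\mathbf p^j)$.

The differences $t_j-\bar f(\mathbf p^j)$ are thus nonnegative. By (2) and the last constraint their sum is at most $\eta$, so each is at most $\eta$. For the index $j$ with $\beta_j=1$ it follows that $\mathbf p^j=\mathbf p$ and $t\le t_j\le\bar f(\mathbf p)+\eta$.

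Conversely, select a block containing $\mathbf p$ and the position of $\mathbf p$ in it. If the lower-level program is feasible at $\mathbf p^j$, let $\mathbf z^j$ be a minimizer and set $\gamma_j=1$. Otherwise take any $\mathbf z^j\in Z^l$ and set $\gamma_j=0$. Then $t_j=\bar f(\mathbf p^j)$ and $t=\bar f(\mathbf p)$ satisfy (3). □

**Theorem 1** (Square root of upper-level enumeration) *Let Assumptions 1 and 2 hold and let all linking variables be integer.*

1. *There is an exact reformulation built from $\lceil\sqrt{N_u}\rceil+1$ copies of the lower-level functions, $O^*(\sqrt{N_u})$ linear terms, and at most $\lceil\sqrt{N_u}\rceil$ real constants $S_a$.*
2. *For each $\varepsilon\in(0,1/2]$ there is an $\varepsilon$-reformulation of the same form with rational constants and size $O^*(\sqrt{N_u}\log(1/\varepsilon))$.*
3. *If the lower-level program is pure integer with rational polynomial data, there is an exact polynomial reformulation of size $O^*(\sqrt{N_u})$.*
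4. *If $f^l$ and $\mathbf g^l$ are affine with rational coefficients, there is an exact mixed-integer linear reformulation of size $O^*(\sqrt{N_u})$.*

*Proof* Take $B=\lceil\sqrt{N_u}\rceil$, so that $A\le B$. Add to (3) the constraints

$$
\mathbf g^l(\mathbf p,\mathbf z^l)\le\mathbf 0,\qquad f^l(\mathbf p,\mathbf z^l)\le t. \tag{4}
$$

The first of these implies $\bar f(\mathbf p)=f^{l,*}(\mathbf p)$. By Lemma 1, (3)–(4) is an $\eta$-reformulation.

Part 1 is the case $\eta=0$. For part 2 take $\eta=\varepsilon$. Then (2) can be met by dyadic numbers with $O(\log(B\Gamma/\varepsilon))$ bits. For part 3, multiply $f^l$ and $\Gamma$ by a common denominator of the coefficients of $f^l$. The exact block sums are then integers of length polynomial in $L$.

For part 4, fix the integer variables and apply Cramer's rule to an optimal vertex. This gives an integer $\Delta$ of polynomial length such that every finite value $f^{l,*}(\mathbf p)$ is a fraction with denominator at most $\Delta$. Take $\eta=1/(2\Delta^2)$ and add the constraint $e\,t=e'$ with integer variables $1\le e\le\Delta$ and $|e'|\le\Gamma\Delta$. After binary expansion of $e$, this product has an exact linearization of polynomial size [12].

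The value $t=f^{l,*}(\mathbf p)$ remains admissible. Conversely, every solution satisfies $f^{l,*}(\mathbf p)\le t\le f^{l,*}(\mathbf p)+\eta$. Distinct fractions with denominators at most $\Delta$ differ by at least $\Delta^{-2}$. Hence $t=f^{l,*}(\mathbf p)$. □

For $\eta>0$ the constants are obtained by solving the $N_u$ lower-level programs to tolerance $\eta/(2B)$ and rounding the block sums up. They do not depend on the upper-level functions. The number of lower-level variables affects the size only through $L$.

### 3.1 Continuous linking variables

Divide the range of each continuous linking variable into equal intervals. Together with the values of the integer linking variables, this defines a grid of $N$ cells. Choose the grid so that, for every $\mathbf z^l\in Z^l$, the function $f^l$ and each component of $\mathbf g^{l,1}$ differ by at most $\delta\in(0,1/2]$ between any point of a cell and its center $\mathbf c$. Define

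$$
v(\mathbf c)=\min_{\mathbf z^m\in Z^l}\left\{f^l(\mathbf c,\mathbf z^m):\ \mathbf g^{l,1}(\mathbf c,\mathbf z^m)\le-\delta\mathbf 1,\ \mathbf g^{l,2}(\mathbf z^m)\le\mathbf 0\right\}. \tag{5}
$$

A minimizer of (5) is lower-level feasible on the whole cell. As in [21], $v(\mathbf c)+\delta$ is therefore an upper bound on $f^{l,*}$ there.

The center is an affine function of the integer cell coordinates, so Lemma 1 applies to (5), with $\Gamma+1$ in place of $\Gamma$. Take $\eta=\delta$. Add linear constraints that place $\mathbf z^u$ in the selected cell, together with

$$
\mathbf g^u(\mathbf z^u,\mathbf z^l)\le\mathbf 0,\qquad \mathbf g^l(\mathbf z^u,\mathbf z^l)\le\mathbf 0,\qquad f^l(\mathbf z^u,\mathbf z^l)\le t+\delta .
$$

Let $\mathrm{LBP}_\delta$ denote the minimization of $f^u$ over this system. Apart from the upper-level functions, its size is $\sqrt N$ times a polynomial in $L$, $\log N$ and $\log(1/\delta)$.

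**Corollary 1** (Convergent lower bounding problem) *Under Assumptions 1 and 2, $\mathrm{LBP}_\delta$ is a relaxation of* (1). *Let also Assumption 3 hold and let $\varepsilon>0$. Then, for all sufficiently small $\delta$, every feasible point of $\mathrm{LBP}_\delta$ with $f^u\le f^{u,*}+\bar\varepsilon$ lies in $\mathcal F_\varepsilon$.*

*Proof* A feasible point of (1) satisfies $f^l\le\min\{v(\mathbf c),\Gamma+1\}+\delta$. By Lemma 1 it extends to a feasible point of $\mathrm{LBP}_\delta$.

Suppose that the second claim fails. Then there are $\delta_i\to0$ and feasible points $(\mathbf z^u_i,\mathbf z^l_i)\notin\mathcal F_\varepsilon$ of $\mathrm{LBP}_{\delta_i}$ with $f^u\le f^{u,*}+\bar\varepsilon$. By compactness they may be assumed to converge to some $(\bar{\mathbf z}^u,\bar{\mathbf z}^l)$. Assumption 3 applies to this limit. Let $\tilde{\mathbf z}$ be the point it provides for the tolerance $\varepsilon/2$.

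For large $i$, the point $\tilde{\mathbf z}$ is feasible in (5) at the selected center $\mathbf c_i$. Lemma 1 gives

$$
f^l(\mathbf z^u_i,\mathbf z^l_i)\le v(\mathbf c_i)+2\delta_i\le f^l(\mathbf z^u_i,\tilde{\mathbf z})+3\delta_i .
$$

The right-hand side tends to a limit of at most $f^{l,*}(\bar{\mathbf z}^u)+\varepsilon/2$. By Assumptions 1 and 2, $f^{l,*}$ is lower semicontinuous. Hence $(\mathbf z^u_i,\mathbf z^l_i)\in\mathcal F_\varepsilon$ for large $i$, a contradiction. □

If $\mathbf g^{l,1}$ is absent, then $v=f^{l,*}$ and all feasible points lie in $\mathcal F_{3\delta}$. For a fixed program in which $f^l$ is Lipschitz in $k$ continuous linking variables, tolerance $\varepsilon$ is then reached with $O(\varepsilon^{-k/2})$ copies and constants. One bound per cell would require a number of order $\varepsilon^{-k}$.

## 4 Reformulation by a divisibility constraint

Lower-level optimality is a condition on all $N_l$ integer points. It is compressed in three steps. Lemma 2 treats a Boolean condition with binary parameters, Lemma 3 admits real parameters, and Lemma 4 removes the continuous lower-level variables.

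**Lemma 2** (Binary parameters) *Let $C(\mathbf u,\mathbf k)$ be a Boolean formula with $\ell$ nodes, where $\mathbf k\in\{0,1\}^m$ and $m\ge1$. In time $2^{m/2}\operatorname{poly}(\ell,m)$ one can construct a system of quadratic equations in $\mathbf u$ and in auxiliary variables from $[-1,1]$ with the following property. For binary $\mathbf u$, the system is solvable if and only if $C(\mathbf u,\mathbf k)=0$ for all $\mathbf k$.*

*Proof* The formula may be assumed to use only binary conjunction and negation. Replace a conjunction by the product of its arguments, and the negation of $v$ by $1-v$. This gives an arithmetic formula for an integer polynomial $Q$ that agrees with $C$ on binary arguments.

Let $m'=\lceil m/2\rceil$ and split $\mathbf k=(\mathbf a,\mathbf b)$, with $\mathbf a\in\{0,1\}^{m'}$ and $\mathbf b\in\{0,1\}^{m-m'}$. Choose distinct primes $\pi_{\mathbf a}>2^{m-m'}$, one for each $\mathbf a$, from among the first $2^{m'+1}$ primes. Their product $\Pi$ has $O(m2^{m/2})$ bits. By the Chinese remainder theorem there is $\boldsymbol\psi\in\{0,\dots,\Pi-1\}^{m'}$ with

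$$
\boldsymbol\psi\equiv\mathbf a\pmod{\pi_{\mathbf a}}\quad\text{componentwise, for every }\mathbf a .
$$

A sieve and fast Chinese remaindering [11, Chap. 10] compute these numbers in time $2^{m/2}\operatorname{poly}(m)$.

Put $T(\mathbf u)=\sum_{\mathbf b}Q(\mathbf u,\boldsymbol\psi,\mathbf b)$. For every $\mathbf a$,

$$
T(\mathbf u)\equiv\sum_{\mathbf b}C(\mathbf u,\mathbf a,\mathbf b)\pmod{\pi_{\mathbf a}} .
$$

The sum on the right lies between $0$ and $2^{m-m'}<\pi_{\mathbf a}$. Therefore

$$
C(\mathbf u,\mathbf k)=0\ \ \forall\,\mathbf k\qquad\Longleftrightarrow\qquad T(\mathbf u)=\Pi\,\omega\ \text{ for some }\omega\in\mathbb Z . \tag{6}
$$

It remains to write (6) without repeating long coefficients or bounds. By induction, a subformula with $\ell'$ nodes has absolute value at most $\Pi^{\ell'}$ at $(\mathbf u,\boldsymbol\psi,\mathbf b)$. With $R=\ell\lceil\log_2\Pi\rceil$, all node values are thus bounded by $2^R$ in absolute value, and $|T(\mathbf u)/\Pi|<2^R$.

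Introduce $\theta_0=1$ and $2\theta_{i+1}=\theta_i$ for $i<R$, and set $\theta=\theta_R=2^{-R}$. Represent each integer $v$ by a variable $\hat v=\theta v\in[-1,1]$ as follows.

- The variables $\hat\Pi$ and $\hat\psi_j$ are defined once, as sums of those $\theta_{R-i}$ for which binary digit $i$ equals one.
- For each $\mathbf b$ and each node of $Q$ there is one variable. At a leaf it equals $\theta u_i$, $\hat\psi_j$, $0$ or $\theta$. A negation becomes $\hat v=\theta-\hat v'$, and a product becomes $\theta\hat v=\hat v'\hat v''$.
- The quotient is $\hat\omega=\sum_{i<R}\theta_{R-i}\beta_i-\beta_R$ with $\beta_i^2=\beta_i$. This represents exactly the integers in $[-2^R,2^R)$.

Let $\hat Q_{\mathbf b}$ be the variable of the root for $\mathbf b$. The equation in (6) becomes $\theta\sum_{\mathbf b}\hat Q_{\mathbf b}=\hat\Pi\hat\omega$. The system has $O(2^{m/2}\ell+mR)$ terms, with integer coefficients of absolute value at most two. □

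A *sign formula* is a Boolean formula whose atoms are sign conditions on polynomials with rational coefficients.

**Lemma 3** (Real parameters) *Let $\Phi(\boldsymbol\xi,\mathbf y)$ be a sign formula, $\Xi$ a compact rational box, and $Y$ an integer box with $N$ points. Then*

$$
\{\boldsymbol\xi\in\Xi:\ \Phi(\boldsymbol\xi,\mathbf y)\text{ holds for all }\mathbf y\in Y\}
$$

*is the projection of a quadratic system in bounded variables with one strict inequality. The system can be constructed in time $\sqrt N$ times a polynomial in the input length. No strict inequality is needed if $\Phi$ is built from weak inequalities by conjunction and disjunction.*

*Proof* Clear denominators, and let $P_1,\dots,P_r$ be the polynomials in $\Phi$. Let $\boldsymbol\mu(\boldsymbol\xi)\in\mathbb R^M$ list the monomials in $\boldsymbol\xi$ that occur, including $1$. Then

$$
P_j(\boldsymbol\xi,\mathbf y)=\mathbf a_j(\mathbf y)^{\mathrm T}\boldsymbol\mu(\boldsymbol\xi),
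$$

where $\mathbf a_j$ is a vector of integer polynomials. On $Y$ its entries are bounded in absolute value by an integer $H\ge1$ of polynomial length.

*Construction.* Define $\boldsymbol\mu$ by chains of product equations. Introduce integer vectors $\mathbf v_1,\dots,\mathbf v_M\in\mathbb Z^M$ through a vector $\mathbf u$ of binary digits, with enough digits for entries up to $M!\,H^M$ in absolute value. Let $\Lambda$ be an integer of polynomial length that bounds $\|\boldsymbol\mu\|_\infty$ on $\Xi$. Impose

$$
\boldsymbol\mu(\boldsymbol\xi)=\sum_{i=1}^M\lambda_i\mathbf v_i,\qquad 0<\lambda_0\le\lambda_i\le\Lambda\quad(i=1,\dots,M). \tag{7}
$$

Call $\mathbf y\in Y$ *bad* if at least one of the following holds:

- (a) for some $j$, the numbers $\mathbf a_j(\mathbf y)^{\mathrm T}\mathbf v_i$, $i=1,\dots,M$, include a positive and a negative one;
- (b) $\Phi$ is false when the sign of each $P_j$ is replaced by that of $\mathbf a_j(\mathbf y)^{\mathrm T}\sum_i\mathbf v_i$.

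Number the points of $Y$ in mixed radix with $m=\max\{1,\lceil\log_2N\rceil\}$ bits. Let $C(\mathbf u,\mathbf k)=1$ if and only if $\mathbf k$ is the number of a bad point.

Comparison, iterated addition, iterated multiplication and division of integers have bounded fan-in circuits of logarithmic depth that can be constructed in polynomial time [4]. The signs in (a) and (b) are obtained from $(\mathbf u,\mathbf k)$ by a constant number of layers of these operations. Circuits of logarithmic depth unfold into formulas of polynomial size. Hence a formula for $C$ can be constructed in polynomial time. Append the system of Lemma 2 for this formula.

*Solutions project into the set.* At a solution no $\mathbf y$ is bad. Since (a) fails and all $\lambda_i$ are positive, (7) shows that $P_j(\boldsymbol\xi,\mathbf y)$ has the sign of $\mathbf a_j(\mathbf y)^{\mathrm T}\sum_i\mathbf v_i$. Since (b) fails, $\Phi(\boldsymbol\xi,\mathbf y)$ holds.

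*Every point of the set extends to a solution.* Let $\boldsymbol\xi$ belong to the set and put $\boldsymbol\mu=\boldsymbol\mu(\boldsymbol\xi)$. Let $\mathcal A$ consist of the unit vectors and all $\mathbf a_j(\mathbf y)$ with $\mathbf y\in Y$. The set

$$
K=\left\{\mathbf v:\ \operatorname{sign}(\mathbf a^{\mathrm T}\mathbf v)\in\{0,\operatorname{sign}(\mathbf a^{\mathrm T}\boldsymbol\mu)\}\ \ \forall\,\mathbf a\in\mathcal A\right\}
$$

is a polyhedral cone that contains $\boldsymbol\mu$. It lies in an orthant and is therefore pointed. Each extreme ray solves $M-1$ independent equations $\mathbf a^{\mathrm T}\mathbf v=0$ with $\mathbf a\in\mathcal A$. By Cramer's rule it has an integer generator with entries bounded by $M!\,H^M$.

By Carathéodory's theorem, $\boldsymbol\mu$ is a combination of at most $M$ such generators $\mathbf v_i$ with coefficients $\lambda_i>0$. No cancellation occurs within an orthant, so $\lambda_i\le\|\boldsymbol\mu\|_\infty\le\Lambda$. Fill the remaining positions with $\mathbf v_i=\mathbf 0$ and $\lambda_i=1$, and let $\lambda_0=\min_i\lambda_i$. Then (7) holds. Condition (a) fails for all $\mathbf y$, because all $\mathbf v_i$ lie in $K$. The signs in (b) are thus the true signs, and (b) fails as well.

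*Weak inequalities.* Suppose that $\Phi$ is a monotone combination of atoms $P_j\ge0$, and allow $\lambda_0=0$. If (a) fails and $\mathbf a_j(\mathbf y)^{\mathrm T}\sum_i\mathbf v_i\ge0$, then all $\mathbf a_j(\mathbf y)^{\mathrm T}\mathbf v_i$ are nonnegative, so $P_j\ge0$. By monotonicity, solutions still project into the set. □

The following locality property of quantifier elimination is of a standard type, compare [3]. A proof is included because the length of the formula matters.

**Lemma 4** (Continuous lower-level variables) *Fix $d\ge1$ and $D$. Let $h,g_1,\dots,g_r$ be polynomials of degree at most $D$ in $\mathbf x\in\mathbb R^d$, where the inequalities $g_j\le0$ include those of a compact box. The statement*

$$
\exists\,\mathbf x:\quad h(\mathbf x)<0,\quad g_j(\mathbf x)\le0\quad(j=1,\dots,r) \tag{8}
$$

*is equivalent to a sign formula in the coefficients of these polynomials. Its atoms have bounded degree, and it can be constructed in time polynomial in $r$.*

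*Proof* Order $\mathbb R^d$ lexicographically by $(h(\mathbf x),x_1,\dots,x_d)$. Consider index sets $J$ with $|J|\le\binom{d+D}{d}$. Let $V_J$ be the common zero set of the $g_j$ with $j\in J$. Let $E_J$ be the set of points that are least in some relative neighborhood in $V_J$.

Each point of $E_J$ is the least point of $V_J$ in some ball with rational center and radius. Thus $E_J$ is countable. It is also semialgebraic, hence finite. After padding with zero polynomials, all sets $E_J$ are fibers of one semialgebraic family that depends only on $d$ and $D$. Their cardinalities are therefore bounded by a constant $\kappa$ [3].

Let $\Theta_i(J,j)$ state that $E_J$ has an $i$th element $\mathbf x$ in this order, and that this element satisfies $h(\mathbf x)<0$ and $g_j(\mathbf x)\le0$. For each $i\le\kappa$ this is a fixed first-order formula in a bounded number of coefficients. By the Tarski–Seidenberg theorem it is equivalent to a fixed sign formula. The formula

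$$
\bigvee_J\ \bigvee_{i\le\kappa}\ \bigwedge_{j\le r}\Theta_i(J,j) \tag{9}
$$

has polynomial length and implies (8).

Conversely, let (8) hold, and let $\mathbf x^*$ be the least point of the compact set $\{\mathbf g\le\mathbf 0\}$. Then $h(\mathbf x^*)<0$. Among the polynomials $g_j$ that vanish at $\mathbf x^*$, choose a basis of their linear span, with index set $J$. Then $|J|\le\binom{d+D}{d}$. On $V_J$ all these polynomials vanish, and the others are negative near $\mathbf x^*$. So all points of $V_J$ near $\mathbf x^*$ satisfy $\mathbf g\le\mathbf 0$. Hence $\mathbf x^*\in E_J$, and (9) holds. □

**Theorem 2** (Square root of lower-level enumeration) *Under Assumptions 1 and 4, an exact quadratic reformulation of size $O^*(\sqrt{N_l})$ can be constructed deterministically in time $O^*(\sqrt{N_l})$. The hidden polynomial depends on $d$ and $D$. The reformulation has one strict inequality. None is needed if $d=0$ and no continuous variable occurs in $\mathbf g^l$.*

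*Proof* Let $\boldsymbol\xi=(\mathbf z^u,\mathbf z^l)$. Let $\Phi(\boldsymbol\xi,\mathbf y)$ state that no $\mathbf x\in X^l$ satisfies

$$
\mathbf g^l(\mathbf z^u,\mathbf x,\mathbf y)\le\mathbf 0,\qquad f^l(\mathbf z^u,\mathbf x,\mathbf y)<f^l(\mathbf z^u,\mathbf z^l).
$$

A point $\boldsymbol\xi\in Z^u\times Z^l$ lies in $\mathcal F_0$ if and only if $\mathbf g^l(\boldsymbol\xi)\le\mathbf 0$ and $\Phi(\boldsymbol\xi,\mathbf y)$ holds for all $\mathbf y\in Y^l$.

For $d=0$, $\Phi$ is a sign formula. For $d\ge1$ apply Lemma 4, taking $D\ge1$. The coefficients with respect to $\mathbf x$ are polynomials in $(\boldsymbol\xi,\mathbf y)$. Substituting them into atoms of bounded degree and expanding takes polynomial time.

Now apply Lemma 3. Add the host sets and the constraints $\mathbf g^l(\boldsymbol\xi)\le\mathbf 0$, the latter written with chains of product equations. This is the required reformulation.

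In the last case of the theorem, scale $\mathbf g^l$ to integer coefficients. On the host sets $\Phi$ is then equivalent to

$$
f^l(\mathbf z^u,\mathbf y)\ge f^l(\mathbf z^u,\mathbf z^l)\ \ \vee\ \ \bigvee_j\, g^l_j(\mathbf z^u,\mathbf y)\ge1 ,
$$

and the final statement of Lemma 3 applies. □

The strict inequality cannot be dropped in general. For the lower level $\min\{-y: y\le x,\ y\in\{0,1\}\}$ with $x\in[0,1]$, the set $\mathcal F_0$ is not closed.

Suppose that a MINLP solver returns exactly feasible, $\varepsilon$-optimal points of such systems. Then one call, on a problem whose lower-level part has size $O^*(\sqrt{N_l})$, gives an exactly bilevel feasible, $\varepsilon$-optimal point. Assumption 3 is not needed.

Linear convexification of the lower level cannot reach this size. To handle all quadratic objectives in $m$ binary variables it must describe the convex hull of the matrices $\mathbf y\mathbf y^{\mathrm T}$. Every linear extended formulation of this polytope has at least $1.5^m$ inequalities [17], whereas Theorem 2 gives size $O^*(1.415^m)$.

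## 5 Lower bounds on the size

### 5.1 Reformulations built from copies

Let $Z^u=\{1,\dots,N\}$ and $Z^l=\{0,\dots,K\}$. Consider lower-level programs without constraints and with an objective $f:Z^u\times Z^l\to\{0,1\}$.

**Definition 4** (*Copy scheme*) A copy scheme with $q$ copies and $b$ bits consists of a map $f\mapsto e(f)\in\{0,1\}^b$ and a relation $\mathcal R_e$ for each string $e$. It is required that $y$ minimizes $f(z,\cdot)$ if and only if there are $(z_1,y_1),\dots,(z_q,y_q)\in Z^u\times Z^l$ with

$$
\left(z,\ y,\ (z_i,y_i,f(z_i,y_i))_{i\le q}\right)\in\mathcal R_{e(f)} .
$$

The map and the relations are arbitrary. A copy scheme may thus use unlimited preprocessing and any auxiliary variables and constraints. Only the occurrences of $f$ and the instance-dependent data are counted. Cuts, tables of the value function and the system (3)–(4) are all of this form.

**Theorem 3** (Optimality of block sums) *Every copy scheme with $2q\le K$ satisfies*

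$$
(q+1)(b+1)\ge N/5 .
$$

*Consequently every copy scheme has $q+b+1=\Omega(\min\{\sqrt{N_u},N_l\})$.*

The proof adapts the random-order argument of the satisfiability coding lemma [23]. It shows that one string $e$ can serve only a small fraction of a family of instances.

*Proof* For $\mathbf w\in(Z^l)^N$ let $f_{\mathbf w}(z,y)=0$ if $y=w_z\ne0$, and $f_{\mathbf w}(z,y)=1$ otherwise. Then $y=0$ is optimal at $z$ if and only if $w_z=0$. Let $\nu$ be the distribution on $Z^l$ with $\nu(0)=1/2$ and $\nu(y)=1/(2K)$ for $y\ne0$.

Fix $e$ and let $W_e=\{\mathbf w:e(f_{\mathbf w})=e\}$. A *certificate for $z$* is a list of triples $(z_i,y_i,t_i)_{i\le q}$ that belongs to $\mathcal R_e$ together with $(z,0)$. For $\mathbf w\in W_e$, the equality $w_z=0$ holds if and only if $f_{\mathbf w}$ agrees with some certificate for $z$.

Generate a random vector $\mathbf w'$ by visiting the coordinates in uniformly random order. At coordinate $z$, look for a certificate for $z$ with two properties:

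- each triple with $z_i\ne z$ refers to a coordinate already generated and agrees with it;
- each triple with $z_i=z$ has $t_i=1$.

If there is none, draw $w'_z$ from $\nu$. Otherwise take the first such certificate in a fixed order, put $U=\{0\}\cup\{y_i:z_i=z\}$, and draw $w'_z$ from $\nu$ conditioned on $U$. Call such a step *restricted*. Note that $\nu(U)\le1/2+q/(2K)\le3/4$.

Let $\mathbf w\in W_e$, and suppose that $\mathbf w'$ agrees with $\mathbf w$ up to a restricted step $z$. Then $w_z\in U$. Indeed, otherwise $f_{\mathbf w}$ would agree with the certificate, which forces $w_z=0\in U$. For a given order, the probability of $\mathbf w'=\mathbf w$ is therefore at least $\nu^N(\mathbf w)(4/3)^r$, where $r$ is the number of restricted steps along $\mathbf w$.

For each $z$ with $w_z=0$, fix a certificate that agrees with $f_{\mathbf w}$. With probability at least $1/(q+1)$, the coordinate $z$ is visited after all other coordinates in this certificate. Step $z$ is then restricted. If $\mathbf w$ has at least $N/2$ zero entries, Jensen's inequality gives

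$$
\Pr[\mathbf w'=\mathbf w]\ge\nu^N(\mathbf w)\,(4/3)^{N/(2q+2)} .
$$

Sum over these $\mathbf w\in W_e$ and then over all $e$. The vectors with at least $N/2$ zeros have $\nu^N$-measure at least $1/2$. Hence $2^b\ge\frac12(4/3)^{N/(2q+2)}$. The claim follows from $\log_2(4/3)>2/5$. □

For these instances (3)–(4) has $q=B+1$ and $b=O((N/B)\log(B+1))$. It thus attains the whole trade-off up to a logarithmic factor.

The exponent $k/2$ in Sect. 3.1 is optimal in the same sense. Choose $N\ge(4\varepsilon)^{-k}$ points $\mathbf c_z\in[0,1]^k$ at mutual maximum-norm distance at least $4\varepsilon$, and set

$$
\tilde f(\mathbf x,y)=\sum_z\max\{0,\,2\varepsilon-\|\mathbf x-\mathbf c_z\|_\infty\}\,(f(z,y)-1).
$$

This function is $1$-Lipschitz in $\mathbf x$, and each of its values is determined by one value of $f$. At $\mathbf c_z$ every $\varepsilon$-optimal response is optimal. A scheme that gives $\varepsilon$-reformulations for all $\tilde f$ therefore yields a copy scheme for all $f$. Hence $q+b+1=\Omega(\min\{\varepsilon^{-k/2},N_l\})$ for fixed $k$.

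### 5.2 Reformulations built from polynomial evaluations

By Theorem 3, copy schemes cannot reach $\sqrt{N_l}$ when $N_u$ is much larger than $N_l$. Lemma 2 escapes this bound by evaluating a polynomial outside the binary cube. The next model allows such evaluations. Let $\mathcal Q_m$ be the set of products of two multilinear polynomials in $m$ variables, each taking values in $\{0,1\}$ on $\{0,1\}^m$.

**Definition 5** (*Evaluation scheme*) An evaluation scheme consists of fixed points $\mathbf k_1,\dots,\mathbf k_q\in\mathbb R^m$ and a system $\Sigma(\mathbf w,\mathbf x)$ with $\mathbf w\in\mathbb R^q$. The system has at most $s$ auxiliary real variables $\mathbf x$ and at most $s$ quadratic equations and weak or strict inequalities, with arbitrary real coefficients. It is required that $Q\in\mathcal Q_m$ vanishes on $\{0,1\}^m$ if and only if $\Sigma$ is solvable for $\mathbf w=(Q(\mathbf k_i))_{i\le q}$.

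Every $Q\in\mathcal Q_m$ has integer coefficients and satisfies $|Q(\boldsymbol\psi,\mathbf b)|\le(2\Pi)^{2m}$. The divisibility test (6) therefore gives a scheme with $q\le2^{m/2}$ and $s=2^{m/2}\operatorname{poly}(m)$.

**Theorem 4** (Optimality of the divisibility test) *Every evaluation scheme satisfies $(q+1)(s+m)=\Omega(2^m)$.*

The proof counts connected components, as in the bounds on the Vapnik–Chervonenkis dimension in [13].

*Proof* Let $N=2^m$. For $I\subset\{0,1\}^m$ let $\chi_I$ be the multilinear extension of the indicator function of $I$, and put $\mathbf v_I=(\chi_I(\mathbf k_i))_{i\le q}$. For $\mathbf a\in\{0,1\}^m$ let $\Sigma_{\mathbf a}(\mathbf v,\mathbf x)$ be the quadratic system obtained by substituting $w_i=\chi_{\{\mathbf a\}}(\mathbf k_i)v_i$. The choice $Q=\chi_{\{\mathbf a\}}\chi_I$ shows that

$$
\Sigma_{\mathbf a}(\mathbf v_I,\cdot)\text{ is solvable}\quad\Longleftrightarrow\quad\mathbf a\notin I. \tag{10}
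$$

Only finitely many points $\mathbf v_I$ occur. Hence (10) is preserved by the following three changes:

- strict inequalities are replaced by weak ones with a small margin;
- inequalities become equations by means of squared slack variables;
- one more variable and one more equation confine all auxiliary variables to a large sphere.

There are now $n\le2s+1$ auxiliary variables.

Let $P_{\mathbf a}(\mathbf v,\mathbf x)$ be the sum of the squared residuals plus $\gamma\sum_ix_i^6$, where $\gamma>0$. The function $\rho_{\mathbf a}(\mathbf v)=\min_{\mathbf x}P_{\mathbf a}(\mathbf v,\mathbf x)$ is continuous. The sphere equation makes the sum of squared residuals coercive in $\mathbf x$, so its minimum is positive when the system is unsolvable. For small $\gamma$ there is thus an open interval of numbers $\tau$ such that, for all $\mathbf a$ and $I$,

$$
\rho_{\mathbf a}(\mathbf v_I)<\tau\ \text{ if }\mathbf a\notin I,\qquad \rho_{\mathbf a}(\mathbf v_I)>\tau\ \text{ if }\mathbf a\in I. \tag{11}
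$$

At a minimizer, stationarity expresses each $x_i^5$ as a polynomial of degree at most three in $(\mathbf v,\mathbf x)$. Let $\mathbf m(\mathbf x)$ be the vector of the $5^n$ monomials whose exponents are all at most four. Each substitution for $x_i^5$ lowers the total degree. Repeated substitution therefore gives, at every minimizer,

$$
P_{\mathbf a}(\mathbf v,\mathbf x)\,\mathbf m(\mathbf x)=\mathbf M_{\mathbf a}(\mathbf v)\,\mathbf m(\mathbf x),
$$

where the entries of the matrix $\mathbf M_{\mathbf a}$ are polynomials of degree at most $4n+6$. Since $\mathbf m(\mathbf x)\ne\mathbf 0$, the value $\rho_{\mathbf a}(\mathbf v)$ is an eigenvalue of $\mathbf M_{\mathbf a}(\mathbf v)$.

Choose $\tau$ in (11) different from all eigenvalues of all $\mathbf M_{\mathbf a}(\mathbf v_I)$, and let

$$
G(\mathbf v)=\prod_{\mathbf a}\det\left(\tau\mathbf I-\mathbf M_{\mathbf a}(\mathbf v)\right).
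$$

This polynomial has degree at most $\Delta=N(4n+6)5^n$. It is nonzero at every $\mathbf v_I$, and it vanishes wherever some $\rho_{\mathbf a}$ equals $\tau$. By (11), the $2^N$ points $\mathbf v_I$ lie in different connected components of $\{G\ne0\}$.

That set is homeomorphic to the hypersurface $\{tG(\mathbf v)=1\}\subset\mathbb R^{q+1}$. A real algebraic set in $\mathbb R^{q+1}$ defined in degree at most $\Delta+1$ has at most $(\Delta+1)(2\Delta+1)^q$ components [20]. Hence

$$
N\le(q+1)\log_2(2\Delta+1)=(q+1)\,O(s+m).\qquad\square
$$

### 5.3 Precision

The solutions of the system in Lemma 2 have coordinates with about $2^{m/2}$ digits. A standard hypothesis implies that long coordinates cannot be avoided. The nondeterministic strong exponential time hypothesis (NSETH) [6] states that for each $c<1$ there is $k$ such that unsatisfiability of $k$-CNF formulas in $m$ variables cannot be verified in nondeterministic time $O(2^{cm})$.

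**Proposition 1** (Long coordinates) *Let $c<1$. Suppose that a deterministic algorithm constructs, in time $O^*(N_l^c)$, an exact quadratic reformulation with integer coefficients for every binary linear lower-level program. Suppose also that every point of $\mathcal F_0$ extends to a solution with $\operatorname{poly}(L)$ binary digits per coordinate. Then NSETH is false.*

*Proof* Given a CNF formula in $y_1,\dots,y_m$, let the lower level minimize $-y_0$ over binary vectors. For each clause, require that the sum of its literals be at least $y_0$. The zero vector is optimal if and only if the formula is unsatisfiable. Construct the reformulation, guess the auxiliary variables for the zero vector, and check the constraints. This takes nondeterministic time $O^*(2^{cm})$. □

## 6 Illustrative examples

*Example 6.1* (Cuts can require enumeration) Let $\mathbf y^u,\mathbf y^l\in\{0,1\}^n$, $f^l=\|\mathbf y^u-\mathbf y^l\|_2^2$ and $f^u=-f^l$, without further constraints. The optimal value is $0$. The lower bounding problem of [21] imposes

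$$
f^l(\mathbf y^u,\mathbf y^l)\le f^l(\mathbf y^u,\mathbf y^{l,k})
$$

for each stored response $\mathbf y^{l,k}$. Suppose that some binary vector is not stored. Take it as $\mathbf y^u$, and take a neighbor of it as $\mathbf y^l$. All cuts hold and the objective equals $-1$. Thus all $2^n$ responses are needed to close the gap.

*Example 6.2* (Block sums) Consider the lower-level program

$$
\min_{\mathbf y\in\{0,1\}^3}\ -3y_1-4y_2-6y_3\quad\text{s.t.}\quad 2y_1+3y_2+4y_3\le p,
$$

with $p\in\{0,\dots,8\}$. Its optimal values are $0,0,-3,-4,-6,-7,-9,-10,-10$. For $B=3$ only the sums $-3$, $-17$ and $-29$ are stored.

At $p=4$, system (3) asks for packings with capacities $3$, $4$ and $5$ and a total profit of at least $17$. All three must then be optimal. Constraint (4) forces the response at $p=4$ to have the value $-6$, although neither this value nor the response is tabulated.

*Example 6.3* (Divisibility) Let the lower level minimize $-u_1y_1-u_2y_2$ over $\mathbf y\in\{0,1\}^2$, for binary $\mathbf u$. A binary point $\mathbf k$ improves on $\mathbf y=\mathbf 0$ exactly when $Q=1-(1-u_1k_1)(1-u_2k_2)$ equals one. With the primes $3$ and $5$ one has $\Pi=15$, $\psi=6$ and

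$$
T(\mathbf u)=Q(\mathbf u,6,0)+Q(\mathbf u,6,1)=12u_1+u_2-6u_1u_2 .
$$

For $\mathbf u=(0,0),(0,1),(1,0),(1,1)$ this equals $0,1,12,7$. Only the first value is divisible by $15$, and only there is $\mathbf y=\mathbf 0$ optimal. The residues of $7$ modulo $3$ and $5$ are $1$ and $2$. They count the improving points with $k_1=0$ and $k_1=1$.

## 7 Conclusions

A single-level reformulation of a mixed-integer bilevel program can be much smaller than an enumeration, even in the worst case. For integer linking variables, $O(\sqrt{N_u})$ copies and constants suffice for all continuous lower-level functions on bounded host sets. For rational polynomial lower levels whose continuous variables are fixed in number and degree, size and construction time $O^*(\sqrt{N_l})$ suffice. The exponent is optimal for copy schemes and for evaluation schemes with fixed points. Optimality among all reformulations is not claimed.

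Three questions remain open:

- Can a reformulation of size $O^*(\sqrt{N_u})$ be constructed without $N_u$ lower-level solves?
- Does Theorem 2 extend to arbitrarily many continuous lower-level variables that enter linearly? The present proof needs an optimality test with a short Boolean formula, and none is known for linear programming.
- Do evaluation points that are themselves variables allow an exponent below $1/2$?
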